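# Estimating the Unseen Spectrum: Improved Estimators for the Singular Values of the Mean of a Random Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

The sorted probabilities of a distribution on $k$ elements, and the distance between two such distributions, can be estimated from a logarithmic factor fewer draws than are needed to learn the distributions. We show that this saving extends to random matrices, with no assumption of positivity or commutativity and no model for the noise.

Let $Z$ be a random matrix with mean $M$. Suppose that we know a bound $k$ on the rank of $M$, a bound $v$ on $\mathrm E\|Z-M\|_F^2$, and a bound $\sigma^2$ on the variance of $\operatorname{tr}(WZ)$ over all contractions $W$. Given $n$ independent draws, let $D=\min(n,kv/\sigma^2)$. We estimate the trace norm $\|M\|_1$ with expected error $O\big(\sqrt{kv/(n\log(2+D))}\big)$, where the usual guarantee for the truncated empirical mean is $O(\sqrt{kv/n})$. This is optimal whenever $kv/\sigma^2$ lies between a large constant and $\min(k,n)$. We also recover all the singular values of $M$, with the same error in $\ell_1$ plus $O(\|M\|_1D^{-1/3})$.

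In particular, $O(k/(\epsilon^2\log k))$ draws suffice to estimate, within $\epsilon$, the trace distance between the second moment matrices of any two distributions on the unit ball in $k$ dimensions. The analogy with discrete distributions has a limit: some Lipschitz, unitarily invariant property of a *pair* of matrices requires $\Omega(k)$ draws.

## 1 Introduction

How much can be learned about a matrix from a sample that is too small to reveal the matrix itself? Suppose that we observe independent draws of a random matrix $Z$ and wish to understand its mean $M$. The draws might be edges of a graph, outer products of feature vectors, or outcomes of quantum measurements. If $M$ has rank $k$ and each draw has rank one, the average of $o(k)$ draws has rank $o(k)$. Almost all of the singular values of $M$ are then unseen.

Valiant and Valiant [23] showed that, in one case, they can be recovered anyway. A distribution on $k$ elements is the mean of a random diagonal matrix with a single entry equal to 1. Its histogram is the spectrum of that mean, and the distance between two distributions is half the trace norm of the difference of two such means. Both can be estimated from $O(k/\log k)$ draws.

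Their estimator counts the elements seen once, twice, and so on, and its analysis rests on the Poisson law of these counts. A general random matrix never repeats itself. Its draws need not commute, they can cancel one another, and the law of the noise is unknown.

We show that the logarithmic saving survives all of this, and that its size is governed by two second moments. One bounds the total noise in a draw, and the other bounds the noise in any one linear statistic of the draw. The sample is effectively enlarged by the logarithm of a suitably normalized ratio of the two, up to a factor of at most $\log n$.

Three concrete questions illustrate the result. In each, $\epsilon>0$ is a small constant.

- **Distance:** Given samples from two arbitrary distributions on the unit ball of $\mathbb C^k$, with second moment matrices $\Sigma_1,\Sigma_2$, how many draws are needed to estimate $\frac12\|\Sigma_1-\Sigma_2\|_1$ within $\epsilon$?
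- **Graph Spectra:** A graph has $k$ vertices, a known number $O(k)$ of edges, and arbitrary degrees. How many random edges are needed to estimate its adjacency eigenvalues with average error $\epsilon$?
- **Quantum States:** How many copies of a $b$-qubit state are needed to estimate its eigenvalues within $\epsilon$ in $\ell_1$, if each qubit is measured separately?

One estimator solves these problems with $O(k/\log k)$, $O(k/\log k)$ and $O(10^b/b)$ draws, respectively. The first bound is optimal, since the problem contains the estimation of total variation distance. To our knowledge, no $o(k)$ bound has appeared for the first two problems in this generality.

### 1.1 Previous work: estimating histograms, and estimating spectra

The closest work is [23]. Later papers found the optimal dependence on the accuracy for the sorted distribution [11], total variation distance [13] and support size [24]. A parallel line of work concerns the $\ell_1$ norm of a vector observed in white Gaussian noise. Lepski, Nemirovski and Spokoiny [17] discovered a logarithmic improvement there, and Cai and Low [5] determined the rate. Populations of binomial parameters are treated in [22]. Each of these estimators is built for a specified family of noise distributions, in a setting where all the matrices are diagonal.

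For non-diagonal matrices, Kong and Valiant [15] recover the spectrum of a covariance matrix from a sublinear sample. They assume that the data are a linear image of a vector with i.i.d. coordinates, and that the eigenvalues are bounded. Under that model the saving is polynomial, which is impossible in our generality. Random matrix theory also gives consistent estimates of several distances between covariance matrices when the sample size is proportional to the dimension [9].

Khetan and Oh [14] estimate spectral moments from randomly revealed entries. Cohen-Steiner *et al.* [8] approximate the spectrum of a graph given the ability to take random walks in it. For quantum states, spectrum estimation is known to be cheaper than tomography when each copy may be measured as a whole [19, 2]. The bounds in those works are specific to such measurements, and at constant accuracy they save more than one logarithmic factor.

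Several of our ingredients are borrowed. The plan of the proof, a cheap earthmoving scheme whose result can be estimated accurately, comes from [23]. Ordered products of the draws underlie the "increasing cycles" of [15]. Products with a Poisson number of factors are a standard unbiased estimator of an exponential [3], and random products of unitaries are used to simulate Hamiltonians [6]. Inverting a smoothed characteristic function is classical in deconvolution [7], and complex analysis is applied to unseen species problems in [20]. Applying a scalar function to each draw to control heavy tails follows [18]. The new step is a perturbation of the draws whose average effect can be computed exactly, by a shift of contour, from products of *unitary* matrices.

### 1.2 Definitions and examples

All matrices are finite and complex, and logarithms are natural.

**Definition 1.** *The singular values of a matrix $M$ are $s_1(M)\ge s_2(M)\ge\cdots$, padded with zeros. The* operator, Frobenius *and* trace norms *are $\|M\|=s_1$, $\|M\|_F=(\sum_i s_i^2)^{1/2}$ and $\|M\|_1=\sum_i s_i$. A* contraction *is a matrix $W$ with $\|W\|\le1$. The eigenvalues of a Hermitian matrix are $\lambda_1\ge\lambda_2\ge\cdots$.*

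Recall that $\|M\|_1$ is the maximum of $|\operatorname{tr}(WM)|$ over contractions $W$.

**Definition 2.** *A random matrix $Z$, not necessarily square, with mean $M$ is* $(k,v,\sigma)$-bounded *if*
$$\operatorname{rank}M\le k,\qquad \mathrm E\|Z-M\|_F^2\le v,\qquad \mathrm E\,|\operatorname{tr}W(Z-M)|^2\le\sigma^2\ \text{ for every contraction }W.$$
*The* effective dimension *at sample size $n$ is $D=\min(n,\,kv/\sigma^2)$.*

The empirical mean, truncated to rank $k$, has trace norm error $O(\sqrt{kv/n})$. A single statistic $\operatorname{tr}(WM)$ can be estimated with error $\sigma/\sqrt n$. The quantity $kv/\sigma^2$ is the squared ratio of these two scales.

**Example 3.** *If $\mathrm E\|Z\|_1^2\le1$, we may take $v=\sigma=1$, and then $D=\min(n,k)$. This includes $Z=e_ie_i^*$, with $i$ drawn from a distribution on $k$ elements.*

**Example 4.** *If $Z$ is a real diagonal $k\times k$ matrix whose diagonal has covariance at most the identity, we may take $v=\sigma^2=k$, and again $D=\min(n,k)$. If instead $Z=\xi I_k$ for a single scalar $\xi$ of variance 1, then $v=k$, $\sigma=k$ and $D=1$. The latter problem is one-dimensional, and there is nothing to save.*

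We use two standard perturbation inequalities, due to Lidskii and to Hoffman and Wielandt (see [4]).

**Fact 5.** *For Hermitian $A,B$ of the same size,*
$$\sum_i|\lambda_i(A)-\lambda_i(B)|\le\|A-B\|_1,\qquad \sum_i|\lambda_i(A)-\lambda_i(B)|^2\le\|A-B\|_F^2.$$

### 1.3 Statement of Main Theorems

Our estimator receives $k,v,\sigma$ and the sample. Its guarantees do not depend on the size of the matrices.

**Theorem 1.** *There is an absolute constant $C$ such that, given $n$ independent draws of any $(k,v,\sigma)$-bounded random matrix, our estimator returns $\hat s_1,\dots,\hat s_k$ with*
$$\mathrm E\sum_{i=1}^k|\hat s_i-s_i(M)|\ \le\ C\left(\sqrt{\frac{kv}{n\log(2+D)}}+\frac{\|M\|_1}{D^{1/3}}\right).$$
*If $Z$ is Hermitian, the ordered eigenvalues of $M$ can be estimated with the same guarantee.*

The second term cannot simply be deleted, because widely separated singular values must be estimated one at a time (see Appendix A). For the trace norm it is unnecessary.

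**Theorem 2.** *Under the same assumptions, our estimator returns $\hat T$ with*
$$\mathrm E\,\big|\hat T-\|M\|_1\big|\ \le\ C\sqrt{\frac{kv}{n\log(2+D)}}.$$

In the setting of Example 3, we have $\|M\|_1\le1$, and $D=\Omega(k^{3/4})$ once $n\ge k/\log k$. Markov's inequality then gives the following.

**Corollary 6.** *There is an absolute constant $\gamma$ with the following property. Let $k\ge2$ and $0<\epsilon\le1$, and suppose that $\mathrm E\|Z\|_1^2\le1$ and $\operatorname{rank}M\le k$. Given at least $\frac{\gamma}{\epsilon^2}\frac{k}{\log k}$ draws, with probability at least $0.99$,*

- *$\hat T$ is within $\epsilon$ of $\|M\|_1$, and*
- *$\sum_i|\hat s_i-s_i(M)|\le\epsilon$, provided $\epsilon\ge\gamma k^{-1/4}$.*

The second conclusion gives simultaneous estimates of all properties of $M$ that are 1-Lipschitz in trace norm and invariant under multiplication by unitaries on either side.

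The logarithm of the effective dimension is the right amount to save.

**Theorem 3.** *There are absolute constants $c,D_0>0$ such that the following holds whenever $D_0\le kv/\sigma^2\le k$. For every $n$ and every estimator of $\|M\|_1$ from $n$ draws, there is a $(k,v,\sigma)$-bounded random matrix with $\|M\|_1\le\sqrt{kv/n}$ on which, with probability at least $1/3$, the error is at least*
$$c\sqrt{\frac{kv}{n\log(kv/\sigma^2)}}.$$

Thus Theorem 2 and the first term of Theorem 1 are optimal, up to constant factors, when $D_0\le kv/\sigma^2\le\min(k,n)$. Theorem 3 is essentially the Gaussian lower bound of [17, 5], embedded in our setting.

For discrete distributions, the logarithmic saving extends to the joint histogram of a pair, and hence to all of its Lipschitz symmetric properties [23, Theorem 3]. The corresponding statement for matrices is false.

**Theorem 4.** *There is an absolute constant $\epsilon_0>0$ such that, for every $k\ge4$, some real function $\Pi$ of pairs of $k\times k$ Hermitian matrices has the following properties.*

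- *It is invariant under simultaneous unitary conjugation, and is 1-Lipschitz in trace norm in each argument.*
- *No estimator given $\lfloor k/4\rfloor$ draws can estimate $\Pi(\mathrm EZ_1,\mathrm EZ_2)$ within $\epsilon_0$, with probability $2/3$, for every random Hermitian pair with $\|Z_1\|_1,\|Z_2\|_1\le1$.*

Our results concern sample size. We have not optimized the constants, and we make no claim about practical performance. Also, we measure error in $\ell_1$. Unlike the relative earthmover distance of [23], constant $\ell_1$ error does not control entropy.

### 1.4 Outline

Section 2 motivates and states the estimator, and Section 3 gives applications. Section 4 summarizes the analysis. Section 5 treats pairs of matrices and proves Theorem 4. Section 6 proves Theorems 1 and 2, and Appendix A proves Theorem 3.

## 2 Estimating the unseen spectrum

It suffices to consider Hermitian matrices. The spectrum of a Hermitian matrix $A$ is encoded in the function $\theta\mapsto\operatorname{tr}(e^{i\theta A}-I)$. Knowing this function for $|\theta|\le L$ locates the eigenvalues to a resolution of about $1/L$. Our aim is to reach frequencies $L$ of order $\log D$, in suitable units.

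Let $X_1,X_2,\dots$ be independent copies of a Hermitian matrix $X$, and let $\nu$ be Poisson with mean $n$. Then $\prod_{j\le\nu}(I+i\theta X_j)$ is an unbiased estimate of $\exp(i\theta n\mathrm EX)$. Its factors have norm larger than 1, however, and the product can be enormous in directions where the noise is large. Unitary factors such as $e^{i\theta X_j}$ give a stable product, but a biased one.

To obtain both properties, we pass each draw through the map
$$h_\zeta(x)=\frac{x}{1+\zeta x}.$$
For real $\zeta$, this changes a small eigenvalue $x$ by about $|\zeta|x^2$, so it barely moves the spectrum of the mean. For $\zeta=y-i\theta/2$ with $y$ real, it gives
$$1+i\theta h_\zeta(x)=\frac{1+\bar\zeta x}{1+\zeta x},\tag{1}$$
which has modulus exactly 1.

The quantity we want therefore lies on the real $\zeta$-axis, and the quantities we can estimate stably lie on a parallel line. By Cauchy's theorem, an average over the first line against an entire kernel equals an integral over the second. The kernel grows by a factor $e^{O(\theta)}$ along the way, which we can afford for $\theta$ up to a small multiple of $\log D$.

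One difficulty remains: $h_\zeta(x)$ has a pole at the real point $\zeta=-1/x$. We round the eigenvalues of each draw so that these poles fall at integers, and we choose a kernel that vanishes there.

**Definition 7.** *The* reciprocal rounding *of a real number $x$ is $r(x)=\operatorname{sign}(x)/\lceil1/|x|\rceil$, with $r(0)=0$. The* Jackson kernel *and its Fourier transform are*
$$\rho(\zeta)=\frac32\left(\frac{\sin\pi\zeta}{\pi\zeta}\right)^4,\qquad \kappa(\theta)=\int_{\mathbb R}e^{i\theta y}\rho(y)\,dy.$$

On the real line, $\rho$ is a probability density with finite variance. The function $\kappa$ is a multiple of the fourfold convolution of the indicator of $[-\pi,\pi]$. It is therefore even, nonnegative, Lipschitz, and zero for $|\theta|\ge4\pi$.

### 2.1 The algorithm

Scalar functions act on Hermitian matrices through their eigenvalues, and $x_+=\max(x,0)$. The algorithm first computes a rough "pilot" estimate, which it uses to center the remaining draws and to handle the few very large eigenvalues.

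**Algorithm 1.** ESTIMATE UNSEEN SPECTRUM

*Input:* Parameters $k,v,\sigma,n$ with $D\ge1$, and independent draws of a Hermitian matrix $Z$, padded with zeros to have size at least $k$.

*Output:* Estimates $\hat s_1,\dots,\hat s_k$ of $\lambda_1(M)_+,\dots,\lambda_k(M)_+$, and an estimate $\hat T$ of $\|M\|_1$.

1. Set $L=1+\frac1{50}\log D$ and $\tau=\sqrt{nvL/k}$.

2. Let $\bar Z$ be the average of $n$ draws. Form $M_0$ by keeping the $k$ eigenvalues of $\bar Z$ of largest magnitude and replacing the others by zero. Set $H=nM_0/\tau$.

3. Let $t_1<\dots<t_\nu$ be a Poisson process of rate $n$ on $[0,1]$. For each $j\le\nu$, take a fresh draw $Z_j$ and set
$$X_j=\frac{Z_j-M_0}{\tau},\qquad X_j'=X_j\,\mathbf 1\big[\|X_j\|_F^2\le k/D\big],\qquad \tilde X_j=r(X_j').$$

4. For $0<\theta\le L$ and $y\in\mathbb R$, put $\zeta=y-i\theta/2$ and $V_j=I+i\theta h_\zeta(\tilde X_j)$. Define
$$U(\theta,y)=e^{i\theta t_1H}\,V_1\,e^{i\theta(t_2-t_1)H}\,V_2\cdots V_\nu\,e^{i\theta(1-t_\nu)H},$$
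with $U=e^{i\theta H}$ if $\nu=0$, and
$$\hat\varphi(\theta)=\int_{\mathbb R}\rho(y-i\theta/2)\,\operatorname{tr}\big(U(\theta,y)-I\big)\,dy.$$

5. Set $R=1+L\|H\|_1/k$ and
$$\hat N(x)=\frac1\pi\operatorname{Re}\int_0^Le^{-i\theta x}\,\frac{\hat\varphi(\theta)}{i\theta}\,\kappa\!\left(\frac{4\pi\theta}{L}\right)d\theta.$$
For $i\le k$, return
$$\hat s_i=\frac\tau n\Big(\operatorname{length}\{x\in[0,R]:\hat N(x)>i-\tfrac12\}+(\lambda_i(H)-R)_+\Big).$$

6. With $f_0(x)=\frac2\pi\int_0^1\frac{1-\cos\theta x}{\theta^2}\,d\theta$, return
$$\hat T=\frac\tau n\left(\operatorname{tr}f_0\Big(\frac{n\bar Z}\tau\Big)-\frac2\pi\int_1^L\frac{\operatorname{Re}\hat\varphi(\theta)}{\theta^2}\,d\theta\right).$$

## 3 Applications

**Corollary 8** (Distance). *Let $x$ and $x'$ have arbitrary distributions on the unit ball of $\mathbb C^k$, where $k\ge2$, and let $\Sigma_1=\mathrm Exx^*$ and $\Sigma_2=\mathrm Ex'x'^*$. For $0<\epsilon\le1$, samples of size $O(k/(\epsilon^2\log k))$ suffice to estimate $\frac12\|\Sigma_1-\Sigma_2\|_1$ within $\epsilon$, with probability $0.99$.*

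*Proof.* Apply Corollary 6 to $Z=\frac12(xx^*-x'x'^*)$. ∎

When $x$ and $x'$ are standard basis vectors, this quantity is total variation distance, for which $\Omega(k/\log k)$ draws are necessary at constant accuracy [23, Section 1.4]. Taking $Z=xx'^*$ for a dependent pair $(x,x')$ gives the singular values of a cross-moment matrix in the same way.

**Corollary 9** (Graph spectra). *Fix $0<\epsilon\le1$ and let $k$ be sufficiently large. For a simple graph on $k$ vertices with known average degree $\Delta>0$, a sample of $O(k/(\epsilon^2\log k))$ uniformly random edges suffices to estimate the ordered adjacency eigenvalues with average error at most $\epsilon\Delta$, with probability $0.99$.*

*Proof.* For a random edge $\{i,j\}$, let $Z=\frac12(e_ie_j^*+e_je_i^*)$. Then $\|Z\|_1=1$, and $M$ is the adjacency matrix divided by $k\Delta$. Apply Theorem 1 with $v=\sigma=1$. ∎

The next corollary extends the rate of [5] in two directions.

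**Corollary 10** (General noise).

*(a) Given $n$ draws of any random vector in $\mathbb R^k$ with mean $\mu$ and covariance at most the identity, $\frac1k\|\mu\|_1$ can be estimated with expected error $O\big((n\log(2+\min(n,k)))^{-1/2}\big)$.*

*(b) Suppose that $Y=M+G$ is $(k,v,\sigma)$-bounded, where $G$ is a centered Gaussian matrix with an arbitrary known law. From the single observation $Y$, the trace norm $\|M\|_1$ can be estimated with expected error $O\big(\sqrt{kv/\log(2+kv/\sigma^2)}\big)$.*

*Proof.* Part (a) is Theorem 2 applied to Example 4. For (b), choose $n\ge kv/\sigma^2$ and simulate independent copies $G_1,\dots,G_n$ of $G$, with average $\bar G$. The matrices $Y+\sqrt n(G_j-\bar G)$ are jointly Gaussian and uncorrelated. They are therefore independent copies of $M+\sqrt nG$, which is $(k,nv,\sqrt n\sigma)$-bounded. Apply Theorem 2. ∎

**Corollary 11** (Quantum states). *Let $0<\epsilon\le1$. Suppose that each qubit of each copy of a $b$-qubit state is measured in an independent, uniformly random Pauli basis. Then $O(10^b/(\epsilon^2b))$ copies suffice to estimate each of the following within $\epsilon$, with probability $0.99$:*

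- *the trace distance between two unknown states, given that many copies of each;*
- *the trace norm of the partial transpose across a given cut;*
- *the eigenvalues, in $\ell_1$, provided $b\ge C\log(2/\epsilon)$ for a suitable absolute constant $C$.*

*Proof.* If the observed basis vectors are $u_1,\dots,u_b$, then $Z=\bigotimes_j(3u_ju_j^*-I)$ is an unbiased estimate of the state [12]. Each factor has eigenvalues $2$ and $-1$, so $\|Z\|_F^2=5^b$ and $\|Z\|_1=3^b$. The same upper bounds hold for a partial transpose of $Z$, and for half the difference of two such matrices. Apply Theorems 1 and 2 with $k=2^b$, $v=5^b$ and $\sigma=3^b$, so that $D=(10/9)^b$. ∎

For comparison, learning the state itself to small constant accuracy from single-qubit measurements requires $\Omega(10^b/\sqrt b)$ copies [1].

## 4 Overview of Proof of Theorem 1

We work with the rescaled mean $A=nM/\tau$. An error of $k/L$ in its spectrum corresponds to an error of
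$$\frac\tau n\cdot\frac kL=\sqrt{\frac{kv}{nL}}\tag{2}$$
in the spectrum of $M$, so $k/L$ is our target.

The proof has three parts. First, we condition on the pilot and summarize its quality in one number. Second, we consider the matrices
$$A_\zeta=H+n\,\mathrm E\,h_\zeta(\tilde X).$$
Replacing $A$ by $A_y$, for a real $y$ drawn from $\rho$, is an earthmoving scheme for the spectrum, and we show that it costs $O(k/L)$. This step plays the role of the Chebyshev bumps of [23]. It acts on the draws, so we never need to know the eigenvectors of $M$.

Third, we show that $\hat\varphi$ is an exactly unbiased estimate of the Fourier transform of the moved spectrum. Its variance is small because each draw enters only through its trace against a unitary matrix, and $\sigma$ controls such traces. Fourier inversion up to frequency $L$ moves each of the $k$ nonzero eigenvalues by a further $O(1/L)$.

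## 5 Properties of pairs of matrices

Theorem 1 applies to any fixed linear combination of two random matrices, as in Corollary 8. For general properties of a pair there is an obstruction. A pair of Hermitian matrices has $2k^2$ real parameters, and conjugation removes at most $k^2$ of them. The rest leave room to hide a codeword, in the manner of the hard properties of [10].

We use Saint Raymond's estimate [21]: the unit ball of the trace norm on $\mathbb C^{k\times k}\cong\mathbb R^{2k^2}$ has volume at most $(Ck^{-3/2})^{2k^2}$. Here and below, $C$ denotes an absolute constant that may change from line to line.

*Proof of Theorem 4.* Let $Q$ be a large constant power of 2, and let
$$\mathcal A=\{(a+ia')/(2Q):a,a'\in\{0,\dots,Q-1\}\}.$$
For $G\in\mathcal A^{k\times k}$, choose $j\in[k]$ uniformly and let $Z=k^{-1/2}e_je_j^*G$. Write $Z=Z_1+iZ_2$ with $Z_1,Z_2$ Hermitian. Then $\|Z_1\|_1,\|Z_2\|_1\le\|Z\|_1\le1$ and $\mathrm EZ=k^{-3/2}G$. Each draw depends on one row of $G$.

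Identify $\mathcal A^k$ with the field of $Q^{2k}$ elements. Let $\mathcal C$ consist of the matrices whose rows are the values, at $k$ fixed distinct points, of a polynomial of degree less than $\lfloor k/4\rfloor$. Then $|\mathcal C|\le Q^{k^2/2}$, and any $\lfloor k/4\rfloor$ rows of a uniform element of $\mathcal C$ are independent and uniform. Hence a sample of size $\lfloor k/4\rfloor$ has the same law whether $G$ is uniform in $\mathcal C$ or in $\mathcal A^{k\times k}$.

Define
$$\Pi(M_1,M_2)=\min_{G'\in\mathcal C,\ U\text{ unitary}}\big\|M_1+iM_2-k^{-3/2}UG'U^*\big\|_1.$$
This function is invariant and Lipschitz as required, and its value is zero when $G\in\mathcal C$. We now count the $G\in\mathcal A^{k\times k}$ for which its value is at most $1/Q$.

The unitary group has a $1/Q$-net in operator norm of size $(CQ)^{k^2}$, since it is the image of the Hermitian matrices of norm at most $\pi$ under the 1-Lipschitz map $K\mapsto e^{iK}$. Every $G'\in\mathcal C$ has $\|G'\|_1\le k^{3/2}$. So each $G$ being counted satisfies
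$$\|G-UG'U^*\|_1\le3k^{3/2}/Q$$
for some $G'\in\mathcal C$ and some $U$ in the net.

Fix $G'$ and $U$, and center a cube of side $1/(2Q)$ at each such $G$. These cubes have disjoint interiors and lie in a trace norm ball of radius $4k^{3/2}/Q$. By the volume estimate, there are at most $C^{k^2}$ of them. The fraction of all $G$ with value at most $1/Q$ is therefore at most
$$\frac{Q^{k^2/2}\,(CQ)^{k^2}\,C^{k^2}}{Q^{2k^2}}\le\left(\frac{C}{\sqrt Q}\right)^{k^2}\le\frac1{10}$$
when $Q$ is large enough.

Set $\epsilon_0=1/(2Q)$. A successful estimator would return a value at most $\epsilon_0$ with probability at least $2/3$ when $G$ is uniform in $\mathcal C$. It would return a larger value with probability at least $\frac9{10}\cdot\frac23$ when $G$ is uniform in $\mathcal A^{k\times k}$. The two samples have the same law, so this is impossible. ∎

## 6 Proof of Theorems 1 and 2

Both theorems reduce to the following statement.

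**Proposition 12.** *If $Z$ is Hermitian and $(k,v,\sigma)$-bounded, and $D\ge1$, then Algorithm 1 satisfies*
$$\mathrm E\sum_{i\le k}|\hat s_i-\lambda_i(M)_+|\le C\left(\sqrt{\frac{kv}{nL}}+\frac{\|M\|_1}{D^{1/3}}\right),\qquad \mathrm E\big|\hat T-\|M\|_1\big|\le C\sqrt{\frac{kv}{nL}}.$$

*Proof of Theorems 1 and 2, given Proposition 12.* For general $Z$, the Hermitian matrix $\begin{pmatrix}0&Z\\Z^*&0\end{pmatrix}$ is $(2k,2v,2\sigma)$-bounded and has the same effective dimension. The positive eigenvalues of its mean are the nonzero singular values of $M$, and the trace norm of its mean is $2\|M\|_1$. For Hermitian $Z$, the negative eigenvalues are obtained by applying the algorithm to $-Z$. So it suffices to estimate the quantities in the proposition from a sample of fixed size.

The pilot $M_0$ is a closest matrix of rank at most $k$ to $\bar Z$ in Frobenius norm, so $\|M_0-M\|_F\le2\|\bar Z-M\|_F$. Since $M_0-M$ has rank at most $2k$,
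$$\mathrm E\|M_0-M\|_F^2\le\frac{4v}n,\qquad\|M_0-M\|_1\le\sqrt{2k}\,\|M_0-M\|_F.\tag{3}$$
By Fact 5, reading the answers off $M_0$ has expected error at most $\sqrt{8kv/n}$. This proves the theorems when $D<7$.

Otherwise, run Algorithm 1 with parameter $n'=\lfloor n/4\rfloor\ge n/7$. The corresponding effective dimension is at least $D/7$, so $L\ge\log(2+D)/C$. If $\nu>3n'$, use the pilot instead, so that at most $n$ draws are needed. This event is independent of the pilot and has probability at most $1/(4n')$, by Chebyshev's inequality. It adds $O(n^{-1}\sqrt{kv/n})$ to the expected error, which is within the claimed bounds because $D\le n$. ∎

### 6.1 Conditioning on the pilot

Let
$$A=\frac{nM}\tau,\qquad q=1+\frac{2n}v\|M_0-M\|_F^2.$$
By (3), $\mathrm Eq\le9$. From now on, expectations are conditional on the first $n$ draws unless we say otherwise. We write $X,X',\tilde X$ for a generic copy of the matrices in step 3. Note that $A=H+n\mathrm EX$.

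**Lemma 13.** *For every contraction $W$,*
$$n\mathrm E\|X\|_F^2\le\frac{qk}L,\qquad n\mathrm E|\operatorname{tr}WX|^2\le\frac{qk^2}{LD},\qquad\|A-H\|_F^2\le\frac{qk}{2L}.$$
*Moreover, $n\|\mathrm E(X-X')\|_1\le qk/L$.*

*Proof.* We have $\mathrm E\|Z-M_0\|_F^2\le v+\|M-M_0\|_F^2\le qv$. By (3) and the definition of $D$,
$$\mathrm E|\operatorname{tr}W(Z-M_0)|^2\le\sigma^2+\|M-M_0\|_1^2\le\sigma^2+(q-1)\frac{kv}n\le\frac{qkv}D.$$
Also, $n\|M-M_0\|_F^2\le qv/2$. Multiplying these three inequalities by $n/\tau^2=k/(vL)$ gives the first three claims.

Let $\mathcal E$ be the event $\|X\|_F^2>k/D$. Markov's inequality gives $n\Pr[\mathcal E]\le qD/L$. By the Cauchy–Schwarz inequality, for every contraction $W$,
$$n\,\big|\mathrm E[\operatorname{tr}(WX)\mathbf 1_{\mathcal E}]\big|\le\sqrt{\frac{qk^2}{LD}\cdot\frac{qD}L}=\frac{qk}L.$$
Maximizing over $W$ gives the last claim. ∎

### 6.2 The reciprocal earthmoving scheme

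Let $\mathbb Z^*$ denote the nonzero integers. For $\zeta\notin\mathbb Z^*$, define
$$w(\zeta)=1+|\zeta|+\frac{|\zeta|^2}{\operatorname{dist}(\zeta,\mathbb Z^*)},\qquad A_\zeta=H+n\,\mathrm E\,h_\zeta(\tilde X).$$

**Lemma 14.** *For real $x$ and $\zeta\notin\mathbb Z^*$,*
$$|h_\zeta(r(x))-x|\le w(\zeta)\,x^2,\qquad|\rho(\zeta)|\,w(\zeta)\le\frac{Ce^{4\pi|\operatorname{Im}\zeta|}}{(1+|\zeta|)^2}.$$

*Proof.* The first claim is trivial for $x=0$. Otherwise $r(x)=1/m$, where $m\in\mathbb Z^*$ satisfies $|m|\ge1/|x|$ and $|m-1/x|\le1$. Hence
$$\Big|x-\frac1m\Big|=\frac{|x|}{|m|}\,\Big|m-\frac1x\Big|\le x^2.$$
Since $h_\zeta(1/m)=1/(m+\zeta)$ and $|m|\le|m+\zeta|+|\zeta|$,
$$\Big|h_\zeta\Big(\frac1m\Big)-\frac1m\Big|=\frac{|\zeta|}{m^2}\cdot\frac{|m|}{|m+\zeta|}\le x^2\left(|\zeta|+\frac{|\zeta|^2}{|m+\zeta|}\right).$$
Adding the two bounds proves the first claim.

For the second, let $S(\zeta)=\frac{\sin\pi\zeta}{\pi\zeta}=\int_{-1/2}^{1/2}e^{2\pi i\zeta u}\,du$ and $\beta=e^{\pi|\operatorname{Im}\zeta|}$. Both $|S(\zeta)|$ and $|\zeta S(\zeta)|$ are at most $\beta$, so $|S(\zeta)|\le2\beta/(1+|\zeta|)$. For each $m\in\mathbb Z^*$, we also have $|\zeta S(\zeta)|/|\zeta+m|=|S(\zeta+m)|\le\beta$. Therefore
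$$|S(\zeta)|^4w(\zeta)\le|S(\zeta)|^4(1+|\zeta|)+|S(\zeta)|^3|\zeta|\,\beta\le\frac{C\beta^4}{(1+|\zeta|)^2}.\qquad∎$$

Summing the first bound over the eigenvalues of $X'$ gives
$$\|h_\zeta(\tilde X)-X'\|_1\le w(\zeta)\,\|X'\|_F^2.\tag{4}$$

**Lemma 15.** *For real $y\notin\mathbb Z^*$ the matrix $A_y$ is Hermitian, and*
$$\int\rho(y)\,\|A_y-A\|_1\,dy\le\frac{Cqk}L.$$

*Proof.* The function $h_y$ is real, so $A_y$ is Hermitian. We have
$$A_y-A=n\mathrm E[h_y(\tilde X)-X']+n\mathrm E[X'-X].$$
By (4) and Lemma 13, its trace norm is at most $(w(y)+1)qk/L$. Integrate against $\rho$ using Lemma 14. ∎

### 6.3 Unitary products estimate the moved spectrum

The Fourier transform that we wish to estimate is
$$\varphi(\theta)=\int\rho(y)\operatorname{tr}\big(e^{i\theta A_y}-I\big)\,dy.$$
By (1), every factor of $U(\theta,y)$ is unitary. Telescoping the product gives
$$|\operatorname{tr}(U-I)|\le\theta\Big(\|H\|_1+\sum_j\|h_\zeta(\tilde X_j)\|_1\Big).$$
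Together with (4) and Lemma 14, this shows that all the integrals in Algorithm 1 converge absolutely.

**Lemma 16.** *For $0<\theta\le L$, $\ \mathrm E\hat\varphi(\theta)=\varphi(\theta)$.*

*Proof.* Fix $y$, put $\zeta=y-i\theta/2$, and let $\bar V=I+i\theta\,\mathrm Eh_\zeta(\tilde X)$. Averaging over the draws and the Poisson times gives
$$\mathrm EU(\theta,y)=e^{-n}\sum_{m\ge0}\ \int_{0<t_1<\dots<t_m<1}e^{i\theta t_1H}(n\bar V)\,e^{i\theta(t_2-t_1)H}\cdots(n\bar V)\,e^{i\theta(1-t_m)H}\,dt.$$
The sum is the Dyson expansion of $\exp(i\theta H+n\bar V)$. Hence $\mathrm EU(\theta,y)=e^{i\theta A_\zeta}$. Writing $g(\zeta)=\operatorname{tr}(e^{i\theta A_\zeta}-I)$, we obtain
$$\mathrm E\hat\varphi(\theta)=\int\rho(y-i\theta/2)\,g(y-i\theta/2)\,dy.\tag{5}$$

Now keep $\theta$ fixed and let $\zeta$ vary. The matrix $h_\zeta(\tilde X)$ is normal, and its nonzero eigenvalues have the form $1/(m+\zeta)$ with $m\in\mathbb Z^*$. Its norm is at most $1/\operatorname{dist}(\zeta,\mathbb Z^*)$, so $A_\zeta$ and $g$ are analytic off $\mathbb Z^*$.

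When $\operatorname{Im}\zeta\le0$, those eigenvalues have nonnegative imaginary part. The matrix $P=(A_\zeta-A_\zeta^*)/(2i)$ is then positive semidefinite. For a vector $u_t=e^{itA_\zeta}u_0$, we have
$$\frac d{dt}\|u_t\|^2=-2u_t^*Pu_t\le0.$$
So $e^{i\theta A_\zeta}$ is a contraction, and $g$ is bounded in the lower half-plane.

The kernel $\rho$ decays uniformly in horizontal strips. By Cauchy's theorem, $\int\rho(y-ia)g(y-ia)\,dy$ is the same for all $a>0$. As $a\downarrow0$ it tends to $\varphi(\theta)$, by dominated convergence. Taking $a=\theta/2$ and using (5) proves the lemma. ∎

For the variance we use the Poincaré inequality for Poisson processes [16, Chapter 18]. If $\eta$ is a Poisson process with intensity measure $\Lambda$ and $F(\eta)$ is square integrable, then
$$\mathrm E|F-\mathrm EF|^2\le\int\mathrm E|F(\eta+\delta_z)-F(\eta)|^2\,\Lambda(dz).$$
The complex case follows by treating real and imaginary parts separately.

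**Lemma 17.** *For $0<\theta\le L$, $\ \big(\mathrm E|\hat\varphi(\theta)-\varphi(\theta)|^2\big)^{1/2}\le C\theta k\sqrt q\,D^{-0.37}$.*

*Proof.* Fix $y$ and put $\zeta=y-i\theta/2$. The pairs $(t_j,X_j)$ form a Poisson process whose intensity is $n$ times the product of the uniform law and the law of $X$.

Adding a point $(t,X)$ changes $U=U_1U_2$ into $U_1(I+i\theta h_\zeta(\tilde X))U_2$. Here $U_1$ and $U_2$ are the parts of the product before and after time $t$. They are unitary and do not depend on $X$. The trace changes by $i\theta\operatorname{tr}(Wh_\zeta(\tilde X))$, where $W=U_2U_1$. By (4),
$$|\operatorname{tr}Wh_\zeta(\tilde X)|\le|\operatorname{tr}WX|+w(\zeta)\|X'\|_F^2.$$
Lemma 13 gives $n\mathrm E|\operatorname{tr}WX|^2\le qk^2/(LD)$ for each fixed $W$. Since $\|X'\|_F^2\le k/D$, it also gives $n\mathrm E\|X'\|_F^4\le qk^2/(LD)$. By the Poincaré inequality, the standard deviation of $\operatorname{tr}U(\theta,y)$ is at most $2\theta\,w(\zeta)\,k\sqrt{q/D}$.

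Minkowski's integral inequality and Lemma 14 now bound the standard deviation of $\hat\varphi(\theta)$ by $C\theta e^{2\pi\theta}k\sqrt{q/D}$. Finally, $e^{2\pi L}=e^{2\pi}D^{\pi/25}\le CD^{0.13}$. ∎

### 6.4 Recovering the spectrum and the trace norm

*Proof of Proposition 12, first bound.* For a Hermitian matrix $B$, define the signed counting function
$$N_B(x)=\sum_i\big(\mathbf 1[\lambda_i(B)>x]-\mathbf 1[0>x]\big).$$
For $x>0$, this is the number of eigenvalues above $x$. Direct integration and Fact 5 give
$$\int e^{i\theta x}N_B(x)\,dx=\frac{\operatorname{tr}(e^{i\theta B}-I)}{i\theta},\qquad\int|N_B-N_{B'}|\,dx\le\|B-B'\|_1.$$

Let $\bar N=\int\rho(y)N_{A_y}\,dy$, and let $J(x)=\frac L{4\pi}\rho\big(\frac{Lx}{4\pi}\big)$. The density $J$ has first absolute moment $O(1/L)$. Its Fourier transform is $\kappa(4\pi\theta/L)$, which vanishes for $|\theta|\ge L$. By Lemma 16 and Fourier inversion, $\mathrm E\hat N=\bar N*J$.

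Lemma 15 gives $\int|\bar N-N_A|\le Cqk/L$. Also, $N_A$ is a sum of at most $k$ signed indicators of intervals, so translating it by $t$ changes it by at most $2k|t|$ in $L^1$. Therefore
$$\int|\mathrm E\hat N-N_A|\le\int|(\bar N-N_A)*J|+\int|N_A*J-N_A|\le\frac{Cqk}L.$$
By Lemma 17, $\mathrm E|\hat N(x)-\mathrm E\hat N(x)|\le CLk\sqrt q\,D^{-0.37}$ for every $x$. By Lemma 13 and the rank bound on $A-H$,
$$Rk=k+L\|H\|_1\le k+L\|A\|_1+k\sqrt{qL}.$$
Since $L=1+\frac1{50}\log D$ and $0.37>1/3$, these estimates combine to give
$$\mathrm E\int_0^R|\hat N-N_A|\,dx\le Cq\left(\frac kL+\frac{\|A\|_1}{D^{1/3}}\right).\tag{6}$$

Write $\lambda_i(A)_+=\min(\lambda_i(A)_+,R)+(\lambda_i(A)-R)_+$. We compare these two terms with the two terms of $n\hat s_i/\tau$.

The first term is the length of $\{x\in[0,R]:N_A(x)>i-\frac12\}$. Since $N_A(x)$ is an integer, at most $2|\hat N(x)-N_A(x)|$ half-integers lie between $N_A(x)$ and $\hat N(x)$. The total error in the first terms is thus at most $2\int_0^R|\hat N-N_A|$, which is bounded in expectation by (6).

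For the second terms, let $d_i=|\lambda_i(A)-\lambda_i(H)|$. Fact 5 and Lemma 13 give $\sum_i d_i^2\le qk/(2L)$. There are two kinds of index.

- At most $2\|H\|_1/R\le2k/L$ indices have $\lambda_i(H)>R/2$. Each contributes error at most $d_i$, so by the Cauchy–Schwarz inequality they contribute at most $\sqrt q\,k/L$ in total.
- Every other index contributes at most $(d_i-R/2)_+\le d_i^2/(2R)$. Since $R\ge1$, these contribute at most $qk/L$ in total.

Add the errors, average over the pilot using $\mathrm Eq\le9$, and multiply by $\tau/n$. The first bound follows from (2). ∎

*Proof of Proposition 12, second bound.* We split the identity
$$|x|=\frac2\pi\int_0^\infty\frac{1-\cos\theta x}{\theta^2}\,d\theta\tag{7}$$
as $|x|=f_0(x)+f_1(x)+f_2(x)$, according to the ranges $[0,1]$, $[1,L]$ and $[L,\infty)$. The sine integral $\int_0^x\frac{\sin u}u\,du$ lies in $[0,\pi]$ for $x\ge0$, so $|f_0'|,|f_1'|\le2$. Also $|f_0''|\le1$.

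*High frequencies.* We have $f_2(0)=0$ and $0\le f_2\le4/(\pi L)$. Since $A$ has rank at most $k$, omitting $\operatorname{tr}f_2(A)$ costs at most $Ck/L$.

*Middle frequencies.* By Lemma 16, the expectation of $-\frac2\pi\int_1^L\theta^{-2}\operatorname{Re}\hat\varphi(\theta)\,d\theta$ is $\int\rho(y)\operatorname{tr}f_1(A_y)\,dy$. By Fact 5 and Lemma 15, this is within $Cqk/L$ of $\operatorname{tr}f_1(A)$. By Lemma 17, the expected deviation from the expectation is at most $CLk\sqrt q\,D^{-0.37}\le Cqk/L$. Averaging over the pilot bounds the error of this part by $Ck/L$.

*Low frequencies.* Here expectations are over the pilot. Let $B=n\bar Z/\tau$. Take orthonormal eigenbases $(u_i)$ of $A$ and $(u_j')$ of $B$, with eigenvalues $a_i$ and $b_j$. Then
$$\operatorname{tr}\big[f_0(B)-f_0(A)-f_0'(A)(B-A)\big]=\sum_{i,j}|u_i^*u_j'|^2\big[f_0(b_j)-f_0(a_i)-f_0'(a_i)(b_j-a_i)\big].$$
By Taylor's theorem, the absolute value of this is at most
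$$\tfrac12\sum_{i,j}|u_i^*u_j'|^2(b_j-a_i)^2=\tfrac12\|B-A\|_F^2,$$
whose expectation is at most $nv/(2\tau^2)=k/(2L)$. The matrix $f_0'(A)/2$ is a fixed contraction, so
$$\mathrm E|\operatorname{tr}f_0'(A)(B-A)|\le\frac{2\sigma\sqrt n}\tau\le\frac{2k}{\sqrt{LD}}\le\frac{Ck}L.$$

The three parts together have expected error at most $Ck/L$. Multiplying by $\tau/n$ and using (2) completes the proof. ∎

## References

[1] J. Acharya, A. Dharmavarapu, Y. Liu, and N. Yu. Pauli measurements are near-optimal for single-qubit tomography. arXiv preprint, 2025.

[2] A. Bakshi, A. V. Singh, and X. Tan. Optimal spectrum estimation. arXiv:2609.30171, 2026.

[3] A. Beskos, O. Papaspiliopoulos, G. O. Roberts, and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *Journal of the Royal Statistical Society B*, 68(3), 2006.

[4] R. Bhatia. *Matrix Analysis*. Springer, 1997.

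[5] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39(2), 2011.

[6] E. Campbell. Random compiler for fast Hamiltonian simulation. *Physical Review Letters*, 123, 2019.

[7] R. J. Carroll and P. Hall. Optimal rates of convergence for deconvolving a density. *Journal of the American Statistical Association*, 83, 1988.

[8] D. Cohen-Steiner, W. Kong, C. Sohler, and G. Valiant. Approximating the spectrum of a graph. In *Conference on Knowledge Discovery and Data Mining (KDD)*, 2018.

[9] R. Couillet, M. Tiomoko, S. Zozor, and E. Moisan. Random matrix-improved estimation of covariance matrix distances. arXiv:1810.04534, 2018.

[10] O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *Journal of the ACM*, 45(4), 1998.

[11] Y. Han, J. Jiao, and T. Weissman. Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. In *Conference on Learning Theory (COLT)*, 2018.

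[12] H.-Y. Huang, R. Kueng, and J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nature Physics*, 16, 2020.

[13] J. Jiao, Y. Han, and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 64(10), 2018.

[14] A. Khetan and S. Oh. Spectrum estimation from a few entries. *Journal of Machine Learning Research*, 20, 2019.

[15] W. Kong and G. Valiant. Spectrum estimation from samples. *Annals of Statistics*, 45(5), 2017.

[16] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[17] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

[18] S. Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *Annals of Statistics*, 46(6A), 2018.

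[19] A. Pelecanos, X. Tan, E. Tang, and J. Wright. Beating full state tomography for unentangled spectrum estimation. arXiv:2504.02785, 2025.

[20] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

[21] J. Saint Raymond. Le volume des idéaux d'opérateurs classiques. *Studia Mathematica*, 80, 1984.

[22] K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. In *Neural Information Processing Systems (NIPS)*, 2017.

[23] G. Valiant and P. Valiant. Estimating the unseen: improved estimators for entropy and other properties. *Journal of the ACM*, 64(6), 2017. Numbering follows the manuscript of May 19, 2015.

[24] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47(2), 2019.

## A Proof of Theorem 3

We use the method of two priors, as in [17, 5].

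Let $p=\lceil kv/\sigma^2\rceil\le k$ and $m=\lfloor k/p\rfloor$, so that $k/2\le pm\le k$. For $u\in\mathbb R^p$ and a standard Gaussian vector $\xi\in\mathbb R^p$, set
$$Z=\sqrt{v/k}\ \operatorname{diag}\big(u/\sqrt n+\xi\big)\otimes I_m.$$
Then $\mathrm E\|Z-M\|_F^2=pmv/k\le v$. For every contraction $W$, the variance of $\operatorname{tr}WZ$ is at most $pm^2v/k\le kv/p\le\sigma^2$. So $Z$ is $(k,v,\sigma)$-bounded. A sufficient statistic for $n$ draws is distributed as $u+\xi$, and
$$\|M\|_1=m\sqrt{\frac v{kn}}\ \|u\|_1.$$

Since $\kappa(5\pi)=0$, the functions $\rho_\pm(y)=\rho(y)(1\pm\cos5\pi y)$ are probability densities, and both have finite variance. The Fourier transform of $\rho_+-\rho_-$ is
$$\chi(\theta)=\kappa(\theta-5\pi)+\kappa(\theta+5\pi),$$
which is nonnegative and supported on $\pi\le|\theta|\le9\pi$. By (7), the first absolute moments of the two densities differ by the absolute constant
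$$\delta=\frac2\pi\int_0^\infty\frac{\chi(\theta)}{\theta^2}\,d\theta>0.$$

Let $\omega=\sqrt{\log p}$. Under the two priors, the numbers $\omega u_j$ are independent with density $\rho_+$ or $\rho_-$, respectively. The difference $f$ between the two resulting densities of $u_j+\xi_j$ has Fourier transform $\psi(\theta)=\chi(\theta/\omega)e^{-\theta^2/2}$. The Cauchy–Schwarz inequality with weight $1+x^2$, followed by Plancherel's theorem, gives
$$\int|f|\le C\big(\|\psi\|_{L^2}+\|\psi'\|_{L^2}\big)\le C\omega^{3/2}e^{-\pi^2\omega^2/2}\le Cp^{-4}.$$
The two laws of the whole sample are therefore at total variation distance $O(p^{-3})$.

By Chebyshev's inequality, under either prior $\omega\|u\|_1/p$ is within $\delta/4$ of its mean with probability $1-O(1/p)$. On these events, $\|M\|_1\le C\omega^{-1}\sqrt{kv/n}\le\sqrt{kv/n}$ if $D_0$ is large enough. The values of $\|M\|_1$ under the two priors are then separated by at least $\frac\delta{4\omega}\sqrt{kv/n}$.

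Suppose that an estimator had error less than half this separation, with probability more than $2/3$, on every admissible instance. It would identify each prior correctly with probability at least $2/3-O(1/p)$. For large $D_0$, this contradicts the total variation bound. ∎

The same family shows that Theorem 1 needs a second term. Choose each $u_j$ independently and uniformly from $\{2j,2j+1\}$. The order of the singular values is then known, and each $u_j$ can be estimated from $u_j+\xi_j$ only with constant expected error. Every estimator of the spectrum thus has expected $\ell_1$ error $\Omega(\sqrt{kv/n})$ on some member of the family.
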